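# A Short Proof of the Cyclic Equivalence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Two directed graphs, possibly with cycles, are Markov equivalent when they have the same d-separation relations. Richardson's Cyclic Equivalence Theorem characterizes this by seven graphical conditions, and so yields a polynomial-time test. This paper gives a short, self-contained proof of both directions of the theorem. The proof rests on certain sets of descendants, here called cones. Each cone determines, and is determined by, a largest d-separating set, which gives necessity. Sufficiency takes two shortest-path arguments: one shows that Richardson's conditions determine the cones, and the other transfers d-connection from one graph to the other. The proof also gives an $O(n^4)$ equivalence test for graphs on $n$ vertices.

## 1. INTRODUCTION

Directed graphs with cycles represent linear systems with feedback, and d-separation describes the conditional independencies that such systems entail (Spirtes 1995). It is therefore important to know when two graphs have the same d-separations.

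Verma and Pearl (1990) answered this question for acyclic graphs, and Frydenberg (1990) answered its analogue for chain graphs. The answer for cyclic graphs is the Cyclic Equivalence Theorem. It is stated without proof in Richardson (1996a), and is the subject of a long journal article (Richardson 1997). The closest later work is that of Claassen and Mooij (2023), who obtain a simpler statement and a faster algorithm. Their characterization is derived from Richardson's theorem, and so depends on its proof. Meek and Sadeghi (2026) characterize equivalence for mixed graphs in which every missing edge corresponds to a separation, a property that directed cyclic graphs need not have.

Our proof has two parts. In §3 we show that two graphs are Markov equivalent exactly when they have the same adjacencies, complexes and cones. In the Appendix we state Richardson's conditions in full and show that they say the same thing. Individual d-connecting paths are handled only in the standard moralization lemma, whose proof is included. After that lemma there is no splicing of d-connecting paths and no case analysis of real and virtual adjacencies. No earlier equivalence theorem is used, even for acyclic graphs.

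Several ingredients are borrowed. Moralization comes from Lauritzen et al. (1990), and complexes are Frydenberg's minimal complexes. Orienting adjacencies by ancestry, and treating short and long complexes together, follows Claassen and Mooij. Transferring a shortest connecting path between graphs is a familiar method (see e.g. Ali, Richardson and Spirtes 2009). Lemma 3(a) below is Richardson's, and Lemma 3(b) extends facts in Richardson (1996b, Lemmas 2 and 8–10). What we add is the cone of an arbitrary complex and the two arguments that use it. We have not compared individual steps with the text of Richardson (1997).

## 2. DIRECTED GRAPH MODELS

Graphs are finite and directed, with vertex set $V$ and no edge from a vertex to itself. Both $x\to y$ and $y\to x$ may be present, so a path specifies its edges as well as its vertices, which are distinct. A *segment* of a path or sequence is a consecutive part of it. Its *interior* is the set of its vertices other than the two ends. Subscripts 1 and 2 refer to graphs $G_1$ and $G_2$.

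**Definition:** Ancestor, Descendant, Closed Set

Write $x\le y$ if there is a directed path, possibly of length zero, from $x$ to $y$. Then $x$ is an *ancestor* of $y$, and $y$ is a *descendant* of $x$. Write $x<y$ if $x\le y$ but not $y\le x$. The sets of ancestors and of descendants of members of $W$ are $\mathrm{An}(W)$ and $\mathrm{De}(W)$. A set $U$ is *closed* if $\mathrm{De}(U)=U$. The complement of $\mathrm{An}(W)$ is always closed.

**Definition:** d-connection, Separator

An interior vertex of a path is a *collider* if both of its edges on the path point into it. All other vertices of the path are *non-colliders*. Distinct vertices $a,b\notin Z$ are *d-connected given* $Z$ if some path between them has all its colliders in $\mathrm{An}(Z)$ and no non-collider in $Z$. Otherwise they are *d-separated given* $Z$, and $Z$ is a *separator* of $a$ and $b$.

### 2.1 MARKOV EQUIVALENCE

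Two graphs are *Markov equivalent* if they have the same vertices and every pair of vertices has the same separators in both. Pairs suffice, since sets $A$ and $B$ are by definition d-separated given $Z$ when each $a\in A$ is d-separated from each $b\in B$ given $Z$.

One may instead require that the same distributions satisfy the Global Directed Markov Condition for both graphs. This condition says that every d-separation holds as a conditional independence. The two definitions agree, because each d-connection in a graph is matched by a dependence in some distribution satisfying the condition (Spirtes 1995). We use only the graphical definition.

### 2.2 ADJACENCIES AND MORAL GRAPHS

**Definition:** Adjacent (Richardson 1996a)

Two distinct vertices are *adjacent* if there is an edge between them (a real adjacency), or if they have a common child that is an ancestor of one of them (a virtual adjacency).

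In both cases one of the two vertices is an ancestor of the other.

**Definition:** Moral Graph

The undirected graph $M(W)$ has vertex set $\mathrm{An}(W)$. Two of its vertices are *linked* if they are adjacent or have a common child in $\mathrm{An}(W)$.

The common child that makes two vertices of $\mathrm{An}(W)$ virtually adjacent is itself in $\mathrm{An}(W)$. So $M(W)$ is the usual moral graph on $\mathrm{An}(W)$, and the following criterion is the usual one. It is proved in §5.1.

**Lemma 1.** Distinct vertices $a,b\notin Z$ are d-connected given $Z$ if and only if $M(Z\cup\{a,b\})$ has a path from $a$ to $b$ that avoids $Z$.

## 3. MARKOV EQUIVALENCE FOR DIRECTED GRAPHS

Two acyclic graphs on the same vertices are equivalent exactly when they have the same adjacencies and the same configurations $a\to x\leftarrow b$ with $a,b$ non-adjacent (Verma and Pearl 1990). Cycles require two changes. The middle vertex may be replaced by a string of mutual ancestors, and we must keep track of its descendants.

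### 3.1 COMPLEXES

**Definition:** Itinerary, Complex

An *itinerary* is a sequence of distinct vertices in which consecutive vertices are adjacent. It is *uncovered* if no other two of its vertices are adjacent.

A step from $x$ to an adjacent vertex $y$ *rises* if $x<y$ and *falls* if $y<x$. Otherwise $x$ and $y$ are mutual ancestors, and the step is *level*.

A *complex* is an uncovered itinerary $\langle a,x_1,\dots,x_k,b\rangle$, $k\ge1$, whose first step rises, whose last step falls, and whose other steps are level.

The interior vertices of a complex are mutual ancestors, and none is an ancestor of either end. The reversal of a complex is a complex.

**Lemma 2.**

(a) If an uncovered itinerary has a rising step and a later falling step, then one of its segments is a complex.

(b) If an uncovered itinerary meets a closed set $U$ but has both ends outside $U$, then one of its segments is a complex with interior in $U$.

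(c) If every complex of either of two graphs has a segment that is a complex of the other, then the graphs have the same complexes.

**Proof.** (a) Choose a rising step and a later falling step as close together as possible. All steps between them are level.

(b) Take a maximal run of consecutive vertices in $U$. Since $U$ is closed, the step into the run rises and the step out of it falls. Apply (a) to the run together with these two steps.

(c) A complex $P$ of one graph contains a complex $P'$ of the other, which contains a complex $P''$ of the first. In the first graph $P$ has only one rising step and one falling step. Hence $P''=P$, and so $P'=P$. ∎

### 3.2 CONES

Adjacencies and complexes do not determine d-separation. Consider the graph $a\to x\rightleftarrows y\leftarrow b$, which Richardson (1996a) takes from Whittaker (1990). Every pair except $a,b$ is adjacent, and $\{x,y\}$ is a separator of $a$ and $b$. Adding the edge $a\to y$ changes neither adjacency nor ancestry. But it gives $a$ and $b$ a common child, and $\{x,y\}$ ceases to be a separator. The next definition records this difference.

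**Definition:** Cone

Let $a,b$ be distinct and non-adjacent, and let $C(a,b)$ be the set of their common children. Let $X$ be either empty or the interior of a complex with ends $a,b$. The corresponding *cone* is

$$K(a,b,X)=\mathrm{De}\bigl(C(a,b)\cup X\bigr).$$

We write $K(a,b)$ for $K(a,b,\emptyset)$.

A cone is closed. It contains neither $a$ nor $b$: no member of $X$ is an ancestor of either, and a common child that was an ancestor of either would make them adjacent. Since the members of $X$ are mutual ancestors,

$$K(a,b,X)=K(a,b)\cup\mathrm{De}(x)\qquad\text{for every }x\in X. \tag{†}$$

**Lemma 3.**

(a) Two distinct vertices have a separator if and only if they are not adjacent.

(b) For each cone $K=K(a,b,X)$, the set $V\setminus(K\cup\{a,b\})$ is a separator of $a$ and $b$ disjoint from $X$, and it contains every such separator.

**Proof.** (b) The set $W=V\setminus K$ satisfies $\mathrm{An}(W)=W$. It contains $a$ and $b$, but no member of $C(a,b)\cup X$. So $a$ and $b$ are not linked in $M(W)$, and $W\setminus\{a,b\}$ is a separator by Lemma 1.

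Now let $Z\subseteq V\setminus\{a,b\}$ avoid $X$ and meet $K$. Then $\mathrm{An}(Z)$ contains a member of $C(a,b)$ or a member of $X$. In the first case $a$ and $b$ are linked in $M(Z\cup\{a,b\})$. In the second case $\mathrm{An}(Z)$ contains all of $X$, so the complex is a path in $M(Z\cup\{a,b\})$ that avoids $Z$. In neither case is $Z$ a separator.

(a) Adjacent vertices are linked in every moral graph containing them, so they have no separator. Non-adjacent vertices have one by (b), with $X$ empty. ∎

### 3.3 CHARACTERIZING EQUIVALENCE BY CONES

If two graphs have the same vertices, adjacencies and complexes, then their cones are indexed by the same triples $(a,b,X)$. We say that they have *the same cones* if $K_1(a,b,X)=K_2(a,b,X)$ for all these triples.

**Proposition 1.** Two directed graphs are Markov equivalent if and only if they have the same vertices, adjacencies, complexes and cones.

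**Proof.** *Necessity.* The adjacencies agree by Lemma 3(a). Let $P$ be a complex of $G_1$, with ends $a,b$. By Lemma 3(b), some separator $Z$ of $a$ and $b$ avoids $P$. In $G_2$, too, $Z$ is a separator and $P$ is an uncovered itinerary. By Lemma 1, $P$ cannot lie wholly in $\mathrm{An}_2(Z\cup\{a,b\})$. Lemma 2(b), applied to the complement of this set, shows that a segment of $P$ is a complex of $G_2$. By symmetry and Lemma 2(c), the complexes agree. The cones then agree, because Lemma 3(b) describes them in terms of separators.

*Sufficiency.* Let $a$ and $b$ be d-connected given $Z$ in $G_1$, and put $W=Z\cup\{a,b\}$. By symmetry it is enough to show that they are d-connected given $Z$ in $G_2$.

Call distinct non-adjacent vertices $x,y$ *married* if $K(x,y)$ meets $W$. By hypothesis this does not depend on the graph. In $G_i$ it says that $x$ and $y$ have a common child in $\mathrm{An}_i(W)$, which puts both of them in $\mathrm{An}_i(W)$. Thus the links of $M_i(W)$ are the married pairs together with the adjacent pairs inside $\mathrm{An}_i(W)$.

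Using Lemma 1, take a shortest path $P$ from $a$ to $b$ in $M_1(W)$ that avoids $Z$. No two non-consecutive vertices of $P$ are adjacent or married. If $P$ lies in $\mathrm{An}_2(W)$, then it is a path in $M_2(W)$, and Lemma 1 finishes the proof.

Otherwise $P$ has a segment whose ends are in $\mathrm{An}_2(W)$ and whose non-empty interior lies outside $\mathrm{An}_2(W)$. No step of this segment joins a married pair, so it is an uncovered itinerary. By Lemma 2(b) in $G_2$, it contains a complex, with ends $x,y$ say, whose interior $X$ is disjoint from $\mathrm{An}_2(W)$. Since $X\subseteq\mathrm{An}_1(W)$, the set $W$ meets

$$K_1(x,y,X)=K_2(x,y,X)=K_2(x,y)\cup\mathrm{De}_2(X).$$

But $W$ does not meet $\mathrm{De}_2(X)$. So $x$ and $y$ are married, although they are not consecutive on $P$. This is a contradiction. ∎

## 4. THE EQUIVALENCE ALGORITHM

There is no need to list every complex. By (†), it is enough to record its ends and its first interior vertex.

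**Input:** A directed graph on $n$ vertices.

**Output:** Its vertices and adjacencies, and the records made in B) and C).

A) Compute the ancestor relation and the adjacencies.

B) For each non-adjacent pair $a,b$, record $K(a,b)$.

C) For each rising step from $a$ to $x$, find the set $R$ of vertices reachable from $x$ by level steps, visiting no vertex adjacent to $a$ except $x$. Consider each $b\ne a$ that is not adjacent to $a$ and is reached from $R$ by a falling step. Record $\langle a,x,b\rangle$, together with the set $K(a,b)\cup\mathrm{De}(x)$.

**Proposition 2.** Two graphs are Markov equivalent if and only if their outputs agree. This can be decided in time $O(n^4)$.

**Proof.** Every complex $\langle a,x,\dots,b\rangle$ causes $\langle a,x,b\rangle$ to be recorded. Conversely, given a recorded triple, take a shortest itinerary from $x$ to $b$ within $R\cup\{b\}$. Prefixing $a$ gives a complex. So by (†) the recorded sets are the cones, and equivalent graphs have the same output by Proposition 1.

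Suppose the outputs agree, and let $P$ be a complex of one graph. The triples recorded for $P$ and for its reversal show that, in the other graph too, the first step of $P$ rises and the last falls. The complexes therefore agree by Lemma 2(a) and (c). The cones agree because they are recorded, and Proposition 1 applies.

Step A) takes time $O(n^3)$. Steps B) and C) take time $O(n^2)$ for each of $O(n^2)$ pairs. The outputs can be stored and compared as tables of $O(n^4)$ bits. ∎

## 5. APPENDIX

### 5.1 PROOF OF THE MORALIZATION LEMMA

**Proof of Lemma 1.** Put $W=Z\cup\{a,b\}$. Every vertex of a d-connecting path is an ancestor of an end or of a collider, and so lies in $\mathrm{An}(W)$. No two colliders are consecutive, so deleting them leaves a path in $M(W)$ that avoids $Z$.

For the converse we use walks, which may repeat vertices and edges. Each occurrence of a vertex is classed separately as a collider or a non-collider. Call a walk from $a$ to $b$ *admissible* if it stays in $\mathrm{An}(W)$ and has no non-collider in $Z$. A path in $M(W)$ that avoids $Z$ gives an admissible walk: replace each link by an edge, or by $x\to c\leftarrow y$ with $c\in\mathrm{An}(W)$. Among the admissible walks with fewest colliders, choose a shortest.

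Suppose a collider $c$ is not in $\mathrm{An}(Z)$. Then it has a directed path to $a$ or $b$, say to $b$, and this path avoids $Z$. Substituting it for the part of the walk after $c$ gives an admissible walk with fewer colliders. Hence every collider is in $\mathrm{An}(Z)$.

Suppose a vertex $v$ occurs twice. Merge the two occurrences, deleting what lies between. If the merged occurrence is a non-collider, then so was one of the two originals, and so $v\notin Z$. If it is a collider, then the old walk contained $\to v\cdots v\leftarrow$, and so had a collider at or between the two occurrences. In both cases the new walk is admissible, is shorter, and has no more colliders than before, which is impossible. Hence the walk is a d-connecting path. ∎

### 5.2 THE CYCLIC EQUIVALENCE THEOREM

The theorem uses the following terms from Richardson (1996a).

**Definition:** Conductor, Perfect and Imperfect Non-Conductor

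An uncovered itinerary $\langle a,w,b\rangle$ is an *unshielded conductor* if $w\le a$ or $w\le b$, and an *unshielded non-conductor* otherwise. A non-conductor is *perfect* if $w$ is a descendant of a common child of $a$ and $b$, and *imperfect* otherwise.

**Definition:** Mutually Exclusive Conductors

The first and last triples of an itinerary $\langle x_0,\dots,x_{k+1}\rangle$, which may overlap, are *mutually exclusive (m.e.) unshielded conductors* on it if:

(i) every three consecutive vertices form an unshielded conductor;

(ii) $x_{j-1}\le x_j$ and $x_{j+1}\le x_j$ for $1\le j\le k$;

(iii) neither $x_1\le x_0$ nor $x_k\le x_{k+1}$.

**Cyclic Equivalence Theorem** (Richardson 1996a, 1997). Directed graphs $G_1$ and $G_2$ are Markov equivalent if and only if they agree on all of the following:

(0) their vertices;

(1) their adjacencies;

(2) their unshielded conductors;

(3) their unshielded perfect non-conductors;

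(4) for any two unshielded conductors, whether they are m.e. on some uncovered itinerary that begins with the first and ends with the second (the itinerary may depend on the graph);

(5) for any unshielded imperfect non-conductors $\langle a,x,b\rangle$ and $\langle a,w,b\rangle$, whether $x\le w$;

(6) for any uncovered itinerary $\langle a,x,\dots,b\rangle$ whose first and last triples are m.e. on it, and any unshielded imperfect non-conductor $\langle a,w,b\rangle$, whether $x\le w$.

In (4)–(6), the configurations following "for any" are those present in both graphs.

**Proof.** By Proposition 1 we may assume (0) and (1), and must show that (2)–(6) hold exactly when the complexes and cones agree. The first two steps translate the conditions, and the third is the remaining shortest-path argument.

*Step 1. Conditions (2) and (4) hold if and only if the complexes agree.*

The unshielded non-conductors are exactly the complexes with one interior vertex, so (2) says that these complexes agree.

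For an uncovered itinerary, clauses (ii) and (iii) say that it is a complex. A complex satisfies (i) exactly when $k\ge2$, for then each interior vertex is an ancestor of a neighbouring interior vertex. Thus the itineraries in (4) and (6) are the complexes with at least two interior vertices, which we call *long*. In particular, (2) and (4) hold if the complexes agree.

Conversely, assume (2) and (4), and let $P$ be a long complex of one graph. It has the same first and last triples as some complex of the other graph. So in the other graph the first step of $P$ rises and the last falls. By Lemma 2(a) and (c), the complexes agree.

From now on we assume that the complexes agree.

*Step 2. Conditions (3), (5) and (6) together are equivalent to the following statement.*

> $(*)$ For every cone, $K_1(a,b,X)$ and $K_2(a,b,X)$ contain the same vertices among those adjacent to both $a$ and $b$.

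Let $w$ be adjacent to both members of a non-adjacent pair $a,b$. The cones of this pair are closed and omit $a$ and $b$. So if $\langle a,w,b\rangle$ is a conductor, then $w$ lies in none of them, in either graph. It follows that $\langle a,w,b\rangle$ is a perfect non-conductor exactly when $w\in K(a,b)$. Hence (3) is the case of $(*)$ in which $X$ is empty.

Now assume (3). If $\langle a,w,b\rangle$ is perfect, then $w$ lies in every cone of the pair, in both graphs. So by (†), what remains of $(*)$ is that

$$x\le_1 w\iff x\le_2 w$$

whenever $\langle a,w,b\rangle$ is imperfect and $x$ is the first interior vertex of a complex from $a$ to $b$. If the complex is long, this is (6). If it is an imperfect non-conductor, this is (5). If it is a perfect non-conductor, both sides are false, since $x\in K_i(a,b)$ and $w\notin K_i(a,b)$ for $i=1,2$.

*Step 3. Statement $(*)$ holds if and only if the cones agree.*

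Equal cones clearly satisfy $(*)$. For the converse, assume $(*)$ and write $K_i=K_i(a,b,X)$. By symmetry it suffices to prove $K_1\subseteq K_2$.

The set $C_1(a,b)\cup X$ lies in $K_2$: for $C_1(a,b)$ this follows from $(*)$, and for $X$ it holds by definition. Suppose $K_1\not\subseteq K_2$. Then some directed path of $G_1$ starts at a vertex $g\in C_1(a,b)\cup X$ and leaves $K_2$. Let $w$ be its first vertex outside $K_2$. Since $w\in K_1$, it differs from $a$ and $b$. By $(*)$ it is not adjacent to both of them. Say it is not adjacent to $a$.

Consider the sequences from $a$ to $w$ in which

- each vertex but the last is adjacent to the next, and is an ancestor of it in $G_1$;
- all interior vertices lie in $K_2$.

Such a sequence exists: go from $a$ to $g$ by the edge $a\to g$ or along the complex, and then follow the directed path to $w$. Since $\le_1$ is transitive, a shortest such sequence $Q$ is an uncovered itinerary.

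The interior of $Q$ is non-empty, because $a$ and $w$ are not adjacent. It lies in $K_2$, whereas the ends of $Q$ do not. By Lemma 2(b), a segment of $Q$ is a complex of $G_2$, and hence of $G_1$. But no step of $Q$ falls in $G_1$. This contradiction proves $K_1\subseteq K_2$, and with it the theorem. ∎
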